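# Beyond Tight Scattering: Exact and Stable Identifiability of Nonnegative Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

When does an efficient nonnegative code give each source its own neurons? Dorrell, Latham and Whittington (2026) state that an affine autoencoder with spare neurons does so exactly when the sources are tightly scattered around an ellipsoid. We improve this theorem in three ways. First, we show that tight scattering is not necessary, and we prove the exact criterion. Second, we prove a quantitative version that holds at every width. For $d$ independent sources it gives a sharp pairwise condition on the mixing matrix $A$, and a sample size $d\,e^{O(\|A\|^2)}$. With spare neurons, exact recovery requires this exponential dependence. Finally, we treat the nonconvex case of one neuron per source, which the earlier theorem excludes. It can recover much more: for some mixtures $d$ neurons need $O(d)$ samples, while any larger number of neurons needs $e^{\Omega(d^{1/3})}$. For uniformly aligned mixtures we determine the recovery threshold at every width, up to constant factors.

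## 1 Introduction

Some neurons encode a single variable and others encode mixtures. Nonnegative affine autoencoders are a tractable model of this difference, and also a form of semi-nonnegative matrix factorisation. Whittington et al. (2023) showed that nonnegativity and energy efficiency separate independent sources. Dorrell et al. (2025) traced the effect to the shape of the sources' support. Dorrell, Latham and Whittington (2026), henceforth DLW, extended the analysis to linear mixtures. Their main theorem equates recovery with a *tight scattering* condition.

That theorem leaves three gaps. Its necessity direction is false as stated. It concerns only exact recovery, which we show has probability zero for independent sources with a density. And it needs more neurons than sources, whereas matrix factorisation usually uses equally many.

First, in Section 3, we prove the exact criterion. It covers indefinite quadratic forms and extends to multidimensional sources.

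Second, in Section 4, we bound how mixed an optimal code can be, and find how many samples recovery takes.

Finally, in Section 5, we prove global recovery with one neuron per source, on data where the convex optimality certificate fails. This shows that a single spare neuron can cost exponentially many samples.

## 2 A Decomposition of the Autoencoding Loss

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Problem 1 (Nonnegative Affine Autoencoding).** Let $s^{[1]},\dots,s^{[N]}\in\mathbb R^d$, $d\ge2$, have empirical covariance $\Sigma\succ0$. Let $A$ have full column rank and put $x^{[i]}=As^{[i]}$. For $\lambda>0$ and a width $m\ge d$, minimise
$$\langle|z^{[i]}|^2\rangle_i+\lambda\big(\|W_{\rm in}\|_F^2+\|W_{\rm out}\|_F^2\big)$$
subject to $z^{[i]}=W_{\rm in}x^{[i]}+b_{\rm in}\in\mathbb R^m_{\ge0}$ and $x^{[i]}=W_{\rm out}z^{[i]}+b_{\rm out}$.

Let $\bar s^{[i]}$ be the centred sources and $K$ their convex hull. Define
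$$\Gamma=A^TA,\qquad B=\lambda\Gamma,\qquad h(w)=\max_{y\in K}(-w\cdot y),\qquad q(w)=h(w)^2+w^T(\Sigma+\lambda\Gamma^{-1})w.$$
Write $W=W_{\rm in}A$, with rows $w_n$, and $G=W^TW$.

Reconstruction means $W_{\rm out}W=A$, so $G\succ0$. Given $W$, the cheapest weights are $W_{\rm in}=WA^\dagger$ and $W_{\rm out}=AW^\dagger$, and the cheapest nonnegative activities are $w_n\cdot\bar s^{[i]}+h(w_n)$. Problem 1 is therefore the minimisation of
$$L(W)=\sum_{n=1}^m q(w_n)+\operatorname{tr}(BG^{-1}).$$
Sublevel sets are compact, so global optima exist.

We call $W$ *modular* if each row has at most one nonzero entry. The problem is *identifiable* if every optimum is modular. Since $G\succ0$, every source is then encoded.

### 2.1 A Motivating Example

Take $\Gamma=I$ and sixteen points: $(3,3)$ three times, $(3,-1)$ and $(-1,3)$ once each, and $(-1,-1)$ eleven times. The mean is zero, $K=[-1,3]^2$, $\Sigma_{11}=\Sigma_{22}=3$ and $\Sigma_{12}=2$. Checking each quadrant gives
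$$h(w)^2+w^T\Sigma w\ge4|w|^2+2|w_1w_2|,$$
with equality on the positive axes. Also $\operatorname{tr}G^{-1}\ge1/G_{11}+1/G_{22}$. Any mixed code is thus strictly worse than the code with rows $\sqrt{G_{jj}}\,e_j$, and the problem is identifiable.

Tight scattering requires $K$ to contain $\{y:y^TF^{-1}y=1\}$, where here $F=\begin{pmatrix}1&-2\\-2&1\end{pmatrix}$. This set is a hyperbola, so tight scattering fails.

### 2.2 The General Decomposition

Choose signs $o_j$ such that $\ell_j:=h(o_je_j)=\min\{h(e_j),h(-e_j)\}$, and put $q_j=q(o_je_j)$. As in DLW, define
$$D=\operatorname{diag}\big(\sqrt{q_j/B_{jj}}\big),\qquad F=DBD-\Sigma-\lambda\Gamma^{-1},$$
so that $F_{jj}=\ell_j^2$. The *slack* of a neuron is
$$g(w)=h(w)^2-w^TFw=q(w)-w^TDBDw.$$
Put $L_0=2\operatorname{tr}(BD)$. Adding and subtracting $\operatorname{tr}(DBDG)$ gives
$$L(W)-L_0=R_B(G)+\sum_ng(w_n),\tag{1}$$
where
$$R_B(G)=\operatorname{tr}\big(B(G^{-1}-2D+DGD)\big)=\big\|B^{1/2}(G^{-1}-D)G^{1/2}\big\|_F^2 .$$
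The term $R_B$ is nonnegative. It vanishes only at $G=D^{-1}$, and does so to second order.

Since $g\ge0$ on the axes, $L_0$ is the best modular loss. It is attained by the code $W_0$ whose nonzero rows are $o_jD_{jj}^{-1/2}e_j$.

## 3 Exact Identifiability of Semi-Nonnegative Matrix Factorisation

Call $w$ a *contact* if $g(w)=0$, and *mixed* if it has at least two nonzero entries.

**Definition 1 (Exact Scattering).** The sources are exactly scattered with respect to $A$ if:

- $g(w)\ge0$ for all $w$;
- no nonempty finite family of mixed contacts has a diagonal sum $\sum ww^T$.

**Theorem 1 (Exact Identifiability).**

(a) If $g\ge0$, then at every width $m\ge d$ the optima are exactly the $W$ whose rows are contacts and satisfy $W^TW=D^{-1}$.

(b) If $g$ takes a negative value and $m>d$, no optimum is modular.

(c) Exact scattering implies identifiability at every $m\ge d$. For $m\ge d(d+1)/2$ it is also necessary.

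Parts (a) and (b) decide identifiability at every $m>d$. For rectangular support the answer is explicit and includes $m=d$.

**Corollary 1 (Rectangular Support).** Let $K=\prod_j[-a_j,b_j]$, oriented so that $a_j\le b_j$. At every $m\ge d$, the problem is identifiable if
$$-\min(a_jb_k,a_kb_j)\le F_{jk}\le a_ja_k\qquad\text{for all }j\ne k.$$
Otherwise no optimum is modular.

**Multidimensional Sources.** Partition the coordinates into groups of sizes $d_a$, and call a code modular if each row is supported in one group. A best modular code $W_0$ over all widths exists with $m_0=\sum_ad_a(d_a+1)/2$ rows. With $D=(W_0^TW_0)^{-1}$, parts (a) and (b) hold for every $m>m_0$. The proofs for this section are in Appendix A.

**Previous Work.** DLW's ellipsoid inclusion forces $F\succ0$, and is then equivalent to $g\ge0$. We read their second condition as their text explains it, namely that there are no mixed contacts. Tight scattering therefore implies exact scattering. Section 2.1 shows that $F\succ0$ is unnecessary, and Appendix A.3 shows the same for their second condition.

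For orthogonal mixing, a strict form of the inequality $g\ge0$ appears in Dorrell et al. (2025, Theorem 2.1). They list necessary conditions for multidimensional sources, and a graded notion of modularity, as open directions. Testing optimality with one unused component, as in part (b), is an idea used by Bach et al. (2008), Haeffele and Vidal (2017) and DLW.

## 4 When does Approximate Scattering Imply Approximate Recovery?

Let $r(w)$ be the distance from $w$ to the nearest coordinate axis, and define
$$\operatorname{mix}(W)=\frac{\sum_n|w_n|\,r(w_n)}{\sum_n|w_n|^2}\in[0,1].$$
This is a weighted mean of the sine of the angle between a neuron and its nearest source. It vanishes exactly on modular codes. We bound it by how closely the data approach the central part of each face of a box.

**Definition 2 (Face Scattering).** Fix a box $\mathcal B=\prod_j[-a_j,b_j]$ with $\frac12\le a_j,b_j\le\varrho$, and numbers $0\le\theta<1$, $\kappa\ge1$, $\tau\ge0$. Put $\phi_j(v)=\max(a_jv,-b_jv)$.

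- A symmetric matrix $F$ is *$(\theta,\kappa)$-compatible* with $\mathcal B$ if $F\preceq\kappa I$ and, for all $j\ne k$ and $v\in\mathbb R^d$,
$$|Fe_j|^2\le\kappa,\qquad F_{jj}\le\min(a_j,b_j)^2,\qquad F_{jk}v_jv_k\le\theta\,\phi_j(v_j)\phi_k(v_k).$$
- The sources are *$(\theta,\kappa,\tau)$-face scattered* if the following holds for every $j$ and every $x\in\frac{3+\theta}4\mathcal B$ with $x_j=0$ and $|x|\le5\sqrt\kappa$. The hull $K$ contains points $y,y'$ that agree with $x$ outside coordinate $j$ and satisfy $y_j\le-a_j+\tau$ and $y'_j\ge b_j-\tau$.

**Theorem 2 (Stable Identifiability).** If both conditions hold, every optimum at every width $m\ge d$ satisfies
$$\frac{1-\theta}{16}\operatorname{mix}(W)+\frac{R_B(G)}{\operatorname{tr}G}\le2(\varrho+5\sqrt\kappa)\,\tau.$$

The bound involves neither $d$ nor $m$. It is proved in Appendix B.

**Independent Sources.** Now draw all entries $s^{[i]}_j$ independently from a bounded, nonconstant law $\nu$. After shifting, flipping and scaling, $\nu$ has mean zero, variance $\sigma^2$, and extreme support points $-1$ and $M\ge1$.

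For $p\in(0,1]$, let $\tau_\nu(p)$ be the least $\tau\ge0$ such that $\nu[-1,-1+\tau]\ge p$ and, if $M=1$, also $\nu[1-\tau,1]\ge p$. We say $\nu$ has *edge atoms* if $\tau_\nu(p)=0$ for some $p>0$. Every finitely supported law does.

Let $F^\infty$ be $F$ computed with $\Sigma=\sigma^2I$ and $\ell_j=1$, and put
$$\theta(A)=\max_{j\ne k}\max\{F^\infty_{jk},\,-F^\infty_{jk}/M\}.$$
Call $A$ *$\alpha$-regular* if $\Gamma\succeq\alpha I$ and $\Gamma_{jj}\le1/\alpha$ for all $j$. This allows $\|A\|^2$ to be of order $d$. For random sources, the constants $c,C>0$ depend only on $\nu,\lambda,\alpha$ and, where it appears, $\theta_0$.

**Theorem 3 (Recovery from Samples).**

(a) Fix $A$ and $m\ge d$, and let $N\to\infty$. Almost surely, the mixing of the optima tends to zero if $\theta(A)\le1$, and stays bounded away from zero if $\theta(A)>1$.

(b) If $\nu$ has a density and $N>d$, then almost surely no optimum at any width is modular.

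(c) Let $A$ be $\alpha$-regular with $\theta(A)\le\theta_0<1$. Let $t\ge d$ and $N\ge e^{C\|A\|^2}t$. With probability at least $1-e^{-t}$, $\Sigma\succ0$ and every optimum at every width satisfies
$$\operatorname{mix}(W)\le C\|A\|\;\tau_\nu\big(e^{C\|A\|^2}t/N\big).$$

(d) Let $A$ be $\alpha$-regular and $m>d$. The probability that $\Sigma\succ0$ and some optimum is modular is at most $CNe^{-c\|A\|^2}$.

For uniform sources, (b) says that tight scattering almost surely fails, yet (c) gives mixing at most $e^{C\|A\|^2}d/N$. With edge atoms, (c) gives exact recovery from $d\,e^{C\|A\|^2}$ samples, and (d) shows that the exponent has the right order when $m>d$. The proof is in Appendix C.

**Previous Work.** Barbarino et al. (2025) prove robustness under a strengthened scattering condition for a different objective, minimum-volume factorisation. Our sampling argument adapts the known fact that random polytopes contain the intersection of a cube and a ball (Litvak et al., 2005; Guédon et al., 2019; Hayakawa et al., 2021). The associated $\ell_1$–$\ell_2$ splitting is that of Montgomery-Smith (1990). First-order conditions like the one behind (b) appear in DLW and, for dictionary learning, in Gribonval and Schnass (2010) and Dorrell (2026).

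## 5 Identifiability without Spare Neurons

When $g(w)<0$, a spare neuron can lower the loss by encoding $w$. With $m=d$, that neuron must be taken from a source. The next theorem shows that this obstacle lets us discard the off-diagonal part of a component of $B$ that has large norm but short columns.

**Theorem 4 (Identifiability at Minimal Width).** Let $m=d$ and $B=B_1+Z$, where $Z\succeq0$, $B_1\succeq I/\omega$ and $I/\omega\preceq D\preceq\omega I$. Put $F'=F-D(Z-\operatorname{diag}Z)D$. Suppose that, for some $\gamma>0$ and $\varepsilon\ge0$,
$$g'(w):=h(w)^2-w^TF'w\ge\gamma|w|r(w)-\varepsilon|w|^2\qquad\text{for all }w.$$
There are $c,C>0$, depending only on $\gamma$ and $\omega$, such that if
$$(1+\|Z\|)\max_j|Ze_j|^2\le c,$$
then every optimum has $\operatorname{mix}(W)\le C\varepsilon$. In particular, $\varepsilon=0$ gives identifiability.

For independent sources this removes the exponential factor from Theorem 3. Define the coherence $\xi(A)=\max_j\big(\sum_{k\ne j}\Gamma_{jk}^2\big)^{1/2}$.

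**Corollary 2 (Linear Sample Size).** Let $m=d$, and let $A$ be $\alpha$-regular with $\xi(A)\|A\|\le c$. Let $t\ge d$ and $N\ge Ct$. With probability at least $1-e^{-t}$, $\Sigma\succ0$ and every optimum satisfies $\operatorname{mix}(W)\le C\tau_\nu(Ct/N)$.

When all pairs of columns of $A$ are equally aligned, we obtain matching bounds at every width.

**Theorem 5 (Thresholds at Every Width).** Let $\nu$ have edge atoms. Let $\Gamma=I+\frac\beta d\mathbf 1\mathbf 1^T$, with $1\le\beta\le d$, and let $d^2\le N\le e^d$. Put
$$\beta_*=\begin{cases}\max\{d^{1/3},\log N\},&m=d,\\ \log N,&m>d.\end{cases}$$
With probability tending to one as $d\to\infty$, every optimum is modular if $\beta\le c\beta_*$, and no optimum is modular if $\beta\ge C\beta_*$.

At $\beta=cd^{1/3}$, Corollary 2 gives exact recovery from $O(d)$ samples with $d$ neurons. By Theorem 3(d), any wider network needs $e^{\Omega(d^{1/3})}$ samples.

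At $\beta=Cd^{1/3}$ the product $\xi(A)\|A\|$ is still bounded, but recovery from polynomially many samples fails. The hypothesis of Corollary 2 is therefore sharp up to its constant. The proofs are in Appendix D.

## 6 Discussion

With spare neurons, identifiability is decided by the slack $g$ and its zeros, and the sample cost is exponential in $\|A\|^2$. With one neuron per source, the rank constraint itself favours modularity. The convex relaxation can therefore change which representation is optimal, and can greatly overstate the data needed for recovery.

**Limitation 1: Minimal Width.** At $m=d$ we have an exact criterion for rectangular support and matching bounds for uniform alignment. For general data, Theorem 4 is only sufficient.

**Limitation 2: Scope of the Bounds.** We bound mixing on average over neurons, and our upper and lower exponents have different constants. All results concern global optima, and we give no algorithm for finding them.

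## Appendix A: Exact Identifiability

### A.1 Proof of Theorem 1

(a) Every term on the right of (1) is nonnegative, and all vanish at $W_0$. The optima are exactly the codes at which all vanish.

(b) Suppose $g(w)<0$. Append the row $\sqrt\delta\,w$ to $W_0$. By (1), the loss is $L_0+\delta g(w)+O(\delta^2)$, which is below $L_0$ for small $\delta>0$.

(c) At an optimum, $G=D^{-1}$ is diagonal by (a). The unmixed rows contribute a diagonal matrix to $G$, so the mixed rows do too. Under exact scattering there are therefore no mixed rows.

Conversely, let $m\ge d(d+1)/2$, so that $m>d$. By (b) we may assume $g\ge0$. Suppose some mixed contacts have a diagonal sum. Scale them until this sum is $\preceq D^{-1}$, then add multiples of the contacts $o_je_j$. This gives $\sum_nw_nw_n^T=D^{-1}$, with every $w_n$ a nonzero contact and $w_1$ mixed.

The polytope $\{p\ge0:\sum_np_nw_nw_n^T=D^{-1}\}$ is bounded and contains $\mathbf 1$. It therefore has a vertex with $p_1>0$. A vertex has at most $d(d+1)/2$ nonzero entries. By (a), the corresponding rows $\sqrt{p_n}w_n$ form a mixed optimum. ∎

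*Multidimensional sources.* Given a modular code, minimise $\sum_np_nq(w_n)$ over $p\ge0$ with $\sum_np_nw_nw_n^T=G$. These matrices lie in a space of dimension $m_0$, so an optimal vertex uses at most $m_0$ rows. Compactness now gives a best modular code $W_0$.

Optimality under rescaling of $W_0$ gives $\sum_nq(w_n)=\operatorname{tr}(BD)$, so $L(W_0)=L_0$. Identity (1) holds for any $D\succ0$, and shows that the slacks of $W_0$ sum to zero. The proofs of (a) and (b) then apply unchanged. ∎

### A.2 Proof of Corollary 1

We first record a necessary condition valid at every width. If some optimum is modular, then $W_0$ is optimal. Moving one of its rows by $\delta v$ changes $R_B$ by $O(\delta^2)$. Hence
$$\text{all one-sided directional derivatives of }g\text{ at }o_je_j\text{ are nonnegative.}\tag{2}$$

For a box, $h(w)=\sum_j\phi_j(w_j)$ with $\phi_j(v)=\max(a_jv,-b_jv)$, and we take $o_j=1$. The derivatives at $e_j$ in the directions $e_k$ and $-e_k$ are $2(a_ja_k-F_{jk})$ and $2(a_jb_k+F_{jk})$. With (2) and the symmetry of $F$, this proves necessity.

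For sufficiency, write
$$g(w)=\sum_j\big(\phi_j(w_j)^2-a_j^2w_j^2\big)+\sum_{j\ne k}\big(\phi_j(w_j)\phi_k(w_k)-F_{jk}w_jw_k\big).$$
Each summand is nonnegative. By Theorem 1(a), each vanishes on every row of an optimum. Thus, for $j\ne k$,
$$\sum_n\phi_j(W_{nj})\phi_k(W_{nk})=F_{jk}G_{jk}=0,$$
and the optimum is modular. ∎

### A.3 Mixed Contacts Need Not Prevent Recovery

Take as data the six vertices of $[-1,1]^2\cap\{|y_1+y_2|\le\sqrt2\}$. The map $b\mapsto b-\lambda^2/b$ sends $(0,\infty)$ onto $\mathbb R$, so we can choose $A$ with $B-\lambda^2B^{-1}=I+\Sigma$. Then $q_j=B_{jj}$ and $D=F=I$.

The unit disc lies in $K$ and touches all six edges. The mixed contacts are the nonzero multiples of $(1,1)$, and their outer products cannot have a diagonal sum. The problem is identifiable, although DLW's second condition fails.

## Appendix B: Stable Identifiability

**Lemma 1.** Let the sources be $(\theta,\kappa,\tau)$-face scattered, and let $F$ be any $(\theta,\kappa)$-compatible matrix. Then, for all $w$,
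$$h(w)^2-w^TFw\ge\tfrac{1-\theta}{16}|w|r(w)-2(\varrho+5\sqrt\kappa)\tau|w|^2.$$

*Proof.* Put $\theta_1=(1+\theta)/2$ and $\theta_2=(3+\theta)/4$. Choose $j$ maximising $\phi_j(w_j)$, call this value $p$, and let $u=w-w_je_j$. Let $X=\{x\in\theta_2\mathcal B:x_j=0,\ |x|\le5\sqrt\kappa\}$.

For convex sets whose relative interiors meet, the support function of the intersection is the attained infimal convolution of their support functions (Rockafellar, 1970, Corollary 16.4.1). So $u=v+y$, with $v_j=y_j=0$, where
$$\max_{x\in X}(-u\cdot x)=\theta_2S+5\sqrt\kappa|y|,\qquad S=\sum_{k\ne j}\phi_k(v_k),$$
and this splitting minimises the right side. Clipping $v_k$ to the interval between $0$ and $u_k$ increases neither term. We may therefore assume $\phi_k(v_k)\le p$ for all $k$.

Put $z=w_je_j+v$. Compatibility gives
$$z^TFz\le(1-\theta)\sum_k\phi_k(z_k)^2+\theta(p+S)^2\le(p+S)(p+\theta S)\le(p+\theta_1S)^2.$$
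Also $\|z\|_1\le2(p+S)\le4(p+\theta_1S)$, $|Fz|\le\sqrt\kappa\|z\|_1$ and $y^TFy\le\kappa|y|^2$. Since $w=z+y$,
$$w^TFw\le\psi^2,\qquad\psi:=p+\theta_1S+4\sqrt\kappa|y|.$$
From $p\ge|w_j|/2$ and $S\ge|v|/2$ we get $\psi\ge|w|/4$. From $\psi\le p+\max_X(-u\cdot x)$ we get $\psi\le(\varrho+5\sqrt\kappa)|w|$.

Face scattering, together with $|v|+|y|\ge|u|\ge r(w)$, gives
$$h(w)\ge p-\tau|w|+\theta_2S+5\sqrt\kappa|y|\ge\psi+\tfrac{1-\theta}8r(w)-\tau|w|.$$
Insert this into $h^2-\psi^2\ge2\psi(h-\psi)$ and use the two bounds on $\psi$. ∎

*Proof of Theorem 2.* An optimum has $L(W)\le L_0$. Apply Lemma 1 to each row in (1) and divide by $\operatorname{tr}G$. ∎

## Appendix C: Recovery from Samples

We use Hoeffding's and Chernoff's inequalities, and two further standard results.

- *Nets* (Blumer et al., 1989). For any law on $\mathbb R^k$ and $p,\delta\in(0,1)$, a sample of size at least $Cp^{-1}(k\log(2/p)+\log(2/\delta))$ meets every closed half-space of mass at least $p$, with probability at least $1-\delta$. Here $C$ is absolute.
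- *Moments* (Vershynin, 2018, Theorem 4.6.1, with Hoeffding's inequality on a net for the sample mean $\mu$). For $N\ge t\ge d$, with probability at least $1-e^{-t}/2$,
$$|\mu|+\|\Sigma-\sigma^2I\|\le C_\nu\sqrt{t/N}.\tag{3}$$

For $\alpha$-regular $A$, every sample has $\lambda\alpha\le q_j\le C$ and $\lambda\alpha\le B_{jj}\le\lambda/\alpha$. Hence $I/\omega\preceq D\preceq\omega I$ for a constant $\omega$.

### C.1 Random Sources are Face Scattered

**Lemma 2.** Fix $0<\vartheta<1$. If $x\in\vartheta[-1,M]^k$, every closed half-space containing $x$ has $\nu^{\otimes k}$-mass at least $e^{-C(1+|x|^2)}$, where $C=C(\nu,\vartheta)$.

*Proof.* Let $\nu_\rho(ds)\propto e^{\rho s}\nu(ds)$. Its mean is a smooth bijection from $\rho\in\mathbb R$ onto $(-1,M)$, with positive derivative and value $0$ at $0$. Choose $\rho_j$ giving mean $x_j$. By compactness, $|\rho_j|\le C|x_j|$ and $\nu_{\rho_j}$ has variance at least $c$. Put $\pi=\bigotimes_j\nu_{\rho_j}$.

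For a unit vector $v$, the variable $U=v\cdot(s-x)$ is centred under $\pi$, with $\mathbb EU^2\ge c$ and $\mathbb EU^4\le C$. Hölder's inequality gives $\mathbb EU_+=\mathbb E|U|/2\ge c$, and hence $\pi(U\ge0)\ge c$. By Cauchy–Schwarz, Hoeffding's lemma and Jensen's inequality,
$$\pi(U\ge0)^2\le\nu^{\otimes k}(U\ge0)\prod_j\frac{\mathbb E_\nu e^{2\rho_js}}{(\mathbb E_\nu e^{\rho_js})^2}\le\nu^{\otimes k}(U\ge0)\,e^{C|x|^2}.\qquad∎$$

**Lemma 3.** Fix $\theta\in[0,1)$. Let $b=1$ if $M=1$, and otherwise fix $b\in(1,M)$. Let $C_1$ be sufficiently large in terms of $\nu,\theta,b$. For $\kappa\ge1$, $t\ge d$ and $N\ge e^{C_1\kappa}t$, put $\tau=\tau_\nu(e^{C_1\kappa}t/N)$.

With probability at least $1-e^{-t}$, (3) holds, $\Sigma\succ0$, the sources are $(\theta,\kappa,\tau)$-face scattered for $\mathcal B=[-1,b]^d-\mu$, and
$$\min(a_j,b_j)-\tau\le\ell_j\le\min(a_j,b_j).\tag{4}$$

*Proof.* For each $j$, consider the samples with $s_j\le-1+\tau$ and those with $s_j\ge b-\tau$. Each of these $2d$ groups has expected size at least $ce^{C_1\kappa}t$. By Chernoff's inequality, all have at least half that size, except with probability $e^{-t}/4$.

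Conditionally on all the $j$th coordinates, the other coordinates within either group are independent draws from $\nu^{\otimes(d-1)}$. Put $\theta_2=(3+\theta)/4$, $\vartheta=(1+\theta_2)/2$ and
$$X'=\{x\in\vartheta[-1,M]^{d-1}:|x|\le5\sqrt\kappa+1\}.$$
By Lemma 2, every closed half-space meeting $X'$ has mass at least $e^{-C\kappa}$. Apply the net theorem with $\delta=e^{-t}/(8d)$. For large $C_1$, except with probability $e^{-t}/4$, every group meets all these half-spaces. By separation, the projected hull of every group then contains $X'$.

Now intersect with the event (3). For large $C_1$ we have $\Sigma\succ0$ and $|\mu|\le1/2$, and also $|\mu|\le(b-1)/2$ when $M>1$. The endpoints $a_j=1+\mu_j$ and $b_j=b-\mu_j$ lie in $[1/2,M+1]$.

If $x\in\theta_2\mathcal B$ and $|x|\le5\sqrt\kappa$, then $x+\mu\in\theta_2[-1,b]^d+(1-\theta_2)\mu$. Deleting its $j$th coordinate therefore gives a point of $X'$. Convex combinations within the two groups supply the points required by Definition 2.

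Taking $x=0$ gives the lower bound in (4). For the upper bound, $\ell_j\le\min(1+\mu_j,M-\mu_j)=\min(a_j,b_j)$. ∎

### C.2 Proof of Theorem 3

(a) Almost surely, $\Sigma\to\sigma^2I$ and $K\to[-1,M]^d$ in Hausdorff distance. The losses therefore converge uniformly on compact sets of full-rank matrices. The optima stay in one such set, because $q(w)\ge\lambda w^T\Gamma^{-1}w$ and $L_0$ is bounded.

Every limit point thus minimises the limiting loss. The proof of Corollary 1 uses only $K$ and $\Sigma$, so it applies to that loss. All limit points are modular if $\theta(A)\le1$, and none is otherwise. Continuity of $\operatorname{mix}$ finishes the proof.

(b) Condition on the first source. Almost surely a single sample $i$ attains $h(o_1e_1)$, so $g$ is differentiable there. If an optimum is modular, (2) in the directions $\pm e_2$ gives $o_1\ell_1\bar s_2^{[i]}+F_{12}=0$, that is,
$$o_1\ell_1\bar s_2^{[i]}-\Sigma_{12}-\lambda(\Gamma^{-1})_{12}=-D_{11}B_{12}D_{22}.$$
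View this as an equation in the values $y\in\mathbb R^N$ of the second source. The left side is affine, and its coefficient of $y_i$ is $o_1\ell_1\ne0$. If $B_{12}=0$, the solutions form a null set.

Otherwise, square both sides. The quadratic part on the left has rank one. The right side is one of finitely many quadratics, each with quadratic part dominating a positive multiple of the empirical variance of $y$. These have rank at least $N-1\ge2$. So $y$ lies in the zero set of one of finitely many nonzero polynomials, which has probability zero.

(c) Put $\theta=(1+\theta_0)/2$, and choose $b$ as in Lemma 3 with $\theta_0M/b<\theta$. The matrix $P=DBD$ satisfies $\|P\|\le C\|A\|^2$ and
$$|Pe_j|^2\le\|P\|P_{jj}\le C\|A\|^2.$$
Since $\|A\|^2\ge\alpha$, there is $\kappa=C_2\|A\|^2\ge1$ such that $F\preceq\kappa I$ and $|Fe_j|^2\le\kappa$ whenever $\|\Sigma\|\le\sigma^2+1$. Apply Lemma 3 with this $\kappa$.

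We may assume $\tau$ is below any fixed small constant, since otherwise the claim follows from $\operatorname{mix}\le1$. By (3) and (4), each $q_j$, and hence each $D_{jj}$, is within $C(\tau+\sqrt{t/N})$ of its population value. As $|B_{jk}|\le\lambda/\alpha$,
$$\max_{j,k}|F_{jk}-F^\infty_{jk}|\le C\big(\tau+\sqrt{t/N}\big).$$

The matrix $F^\infty$ satisfies the pairwise inequality of Definition 2 for $[-1,b]^d$, with constant $\theta_0M/b<\theta$. For small $\tau$ and large $C_1$, $F$ therefore satisfies it for $\mathcal B$ with constant $\theta$. The diagonal condition follows from (4). Theorem 2 now gives $\operatorname{mix}(W)\le C\sqrt\kappa\,\tau$.

(d) Let $v$ be a unit top eigenvector of $\Gamma$, and put $w=D^{-1}v$. Then
$$g(w)=q(w)-\lambda\|A\|^2\le2\max_i(w\cdot\bar s^{[i]})^2+C-\lambda\|A\|^2.$$
For fixed $i$, the terms $v_jD_{jj}^{-1}\bar s_j^{[i]}$ are independent across $j$ and bounded by $C|v_j|$. They have mean zero, because $D_{jj}$ is invariant under permuting the samples and $\sum_i\bar s_j^{[i]}=0$.

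Hoeffding's inequality and a union bound give $\Pr(g(w)\ge0)\le CNe^{-c\|A\|^2}$. Apply Theorem 1(b). ∎

## Appendix D: Identifiability at Minimal Width

### D.1 Proof of Theorem 4

We isolate the contribution of $Z$, match neurons to sources, and then show that this contribution cannot pay for any mixing.

**Isolating $Z$.** Put $Y=WD^{1/2}$, with rows $y_n$, and
$$H=Y^TY,\qquad\tilde Z=D^{1/2}ZD^{1/2},\qquad f(x)=x+x^{-1}-2.$$
Since $R_B$ is linear in $B$, identity (1) becomes
$$L(W)-L_0=\operatorname{tr}\big(D^{1/2}B_1D^{1/2}f(H)\big)+\sum_ng'(w_n)+J,\tag{5}$$
where
$$J=\operatorname{tr}(\tilde ZH^{-1})-2\operatorname{tr}\tilde Z+\sum_j\tilde Z_{jj}H_{jj}.$$
Define $T=\operatorname{tr}f(H)+\sum_n|y_n|r(y_n)$. The quantities $|y_n|r(y_n)$ and $|w_n|r(w_n)$ agree within a factor $\omega$. At an optimum, therefore,
$$0\ge c_1T-\varepsilon\operatorname{tr}G+J,\qquad c_1=\min(\omega^{-2},\gamma/\omega).\tag{6}$$

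**Matching Neurons to Sources.** Permuting or negating rows of $Y$ changes neither $T$ nor $J$. We claim that after such changes
$$Y=\Delta+E,\qquad\Delta\text{ diagonal},\qquad\tfrac12\le\Delta_{jj}\le2,\qquad\sum_n|E_n|\le C_0T,\tag{7}$$
where $E_n$ are the rows of $E$ and $C_0$ is absolute.

Because $Y$ is square, $YY^T$ has the same spectrum as $H$. The function $f$ is convex and nonnegative, so Jensen's inequality gives
$$\sum_lf(|Y^Ta_l|^2)\le\operatorname{tr}f(H)\le T\tag{8}$$
for every orthonormal family $(a_l)$.

Call a row *good* if $3/4\le|y_n|\le2$ and $r(y_n)\le1/4$. Every other row satisfies
$$1+|y_n|\le C\big(f(|y_n|^2)+|y_n|r(y_n)\big).$$
By (8) for the standard basis, the sum of $1+|y_n|$ over these rows is at most $CT$.

A good row has the form $c_ne_j+u_n$, with $1/2\le|c_n|\le2$ and $|u_n|=r(y_n)\le1/4$. Suppose two good rows share an axis. A unit vector $a$ supported on these two rows cancels their $e_j$ components, so $|Y^Ta|^2\le1/8$ and $f(|Y^Ta|^2)\ge6$. Disjoint pairs give orthonormal vectors. If axis $j$ has $k_j$ good rows, (8) thus gives
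$$\sum_j(k_j-1)_+\le2\sum_j\lfloor k_j/2\rfloor\le T/3.$$

Keep one good row for each occupied axis $j$, place it in position $j$, and choose its sign so that $\Delta_{jj}:=c_n>0$. Its error is $r(y_n)\le\frac43|y_n|r(y_n)$. Assign the remaining rows to the remaining axes, with $\Delta_{jj}=1$. Each has error at most $1+|y_n|$. Summing proves (7).

**Bounding $J$.** Fix $0<\eta\le1/4$. Write $Y=OH^{1/2}$ with $O$ orthogonal. Obtain $H_\eta$ by raising to $\eta$ every eigenvalue of $H$ below $\eta$. Put
$$V=H_\eta^{-1/2}O^T,\qquad Q=I-YV.$$
Then $\|V\|\le\eta^{-1/2}$, $VV^T\preceq H^{-1}$ and $0\preceq Q\preceq I$. The rank of $Q$ is the number of raised eigenvalues. Each contributes at least $f(\eta)\ge1/(2\eta)$ to $T$, so $\operatorname{tr}Q\le2\eta T$.

By (7), $V-\Delta^{-1}=-\Delta^{-1}(EV+Q)$. The convex function $V\mapsto\operatorname{tr}(\tilde ZVV^T)$ lies above its tangent at $\Delta^{-1}$. With $\hat Z=\Delta^{-1}\tilde Z\Delta^{-1}$, this gives
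$$\operatorname{tr}(\tilde ZH^{-1})\ge\operatorname{tr}(\tilde Z\Delta^{-2})-2\operatorname{tr}(EV\hat Z)-2\operatorname{tr}(Q\hat Z).$$

Put $\zeta=\max_j|Ze_j|$. The columns of $\hat Z$ have norm at most $4\omega\zeta$, and $\|\hat Z\|\le4\omega\|Z\|$. Hence
$$|\operatorname{tr}(EV\hat Z)|\le\sum_n|E_n|\,\|V\|\,|\hat Ze_n|\le4C_0\omega\zeta\eta^{-1/2}T,\qquad\operatorname{tr}(Q\hat Z)\le8\omega\|Z\|\eta T.$$
Also $H_{jj}\ge Y_{jj}^2\ge\Delta_{jj}^2-4|E_j|$ and $0\le\tilde Z_{jj}\le\omega\zeta$. Combining these bounds, and dropping $\sum_j\tilde Z_{jj}f(\Delta_{jj}^2)\ge0$, we find
$$J\ge-C\omega\big(\zeta\eta^{-1/2}+\|Z\|\eta\big)T.$$

Choose $\eta=c_2/(1+\|Z\|)$, where $c_2\le1/4$ and $C\omega c_2\le c_1/4$. If $\zeta^2(1+\|Z\|)$ is small enough, then $J\ge-c_1T/2$. Now (6) gives $T\le2\varepsilon\operatorname{tr}G/c_1$, so $\operatorname{mix}(W)\le2\omega\varepsilon/c_1$. ∎

### D.2 Proof of Corollary 2

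Write $\xi=\xi(A)$. Let $Z=(B-\frac\lambda\alpha I)_+$ be the spectral positive part. Then $\lambda\alpha I\preceq B_1\preceq\frac\lambda\alpha I$. Since $B_{jj}\le\lambda/\alpha$, we have $Z^2\preceq(B-B_{jj}I)^2$, and so $|Ze_j|\le\lambda\xi$. Thus
$$(1+\|Z\|)\max_j|Ze_j|^2\le C\xi^2\|A\|^2,$$
which is as small as Theorem 4 requires when $c$ is small.

The matrix $F'=D(B_1+\operatorname{diag}Z)D-\Sigma-\lambda\Gamma^{-1}$ has diagonal entries $\ell_j^2$. On the event (3) its norm is bounded by a constant. For $j\ne k$ we have $|(B_1)_{jk}|\le2\lambda\xi$. We also have $|(\Gamma^{-1})_{jk}|\le\xi/\alpha^2$, because
$$\Gamma_{jj}\Gamma^{-1}e_j=e_j-\Gamma^{-1}(\Gamma e_j-\Gamma_{jj}e_j).$$
Hence $|F'_{jk}|\le C(\xi+\sqrt{t/N})$, which is at most $1/8$ for suitable constants, since $\xi\le c/\sqrt\alpha$.

Apply Lemma 3 with $\theta=1/2$ and a sufficiently large constant $\kappa$. By these bounds and (4), $F'$ is compatible with its box. Lemma 1 supplies the hypothesis of Theorem 4, with $\gamma=1/32$ and $\varepsilon=C\tau_\nu(Ct/N)$. ∎

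### D.3 Proof of Theorem 5

Here $A$ is $\frac12$-regular, with
$$\|A\|^2=1+\beta,\qquad\xi(A)\le\beta/\sqrt d,\qquad\theta(A)\le C\beta/d.$$
By (3), $\Sigma\succ0$ with probability tending to one.

**Recovery.** If $\beta\le c\log N$, then $\theta(A)\le1/2$ and $e^{C\|A\|^2}d/N\to0$. Theorem 3(c), with $t=d$, gives exact recovery at every width. If $m=d$ and $\beta\le cd^{1/3}$, then $\xi(A)\|A\|\le\sqrt2\,c^{3/2}$, and Corollary 2 applies.

**Failure for $m>d$.** This follows from Theorem 3(d).

**Failure for $m=d$.** We construct a code with loss below $L_0$. Put $u=\mathbf 1/\sqrt d$, $z=D^{1/2}u$ and $k=\lceil d^{2/3}\rceil$. Use (5) with $B_1=\lambda I$ and $Z=\lambda\beta uu^T$. Then
$$g'(w)=q(w)-\sum_jq_jw_j^2,\qquad J=\lambda\beta\Big(z^TH^{-1}z+\frac{\operatorname{tr}(DH)-2\operatorname{tr}D}d\Big).$$
Take $W=YD^{-1/2}$, where $Y$ has rows
$$y_1=2\sqrt\omega\,z,\qquad y_n=o_n(e_n-e_1/\sqrt k)\quad(2\le n\le k+1),\qquad y_n=o_ne_n\quad(n>k+1).$$

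Up to row signs, $Y-I$ has rank at most two and bounded norm. So $H-I$ has rank at most four and bounded norm. Ignoring the signs and solving $Yx=v$, we get $x_n=v_n+x_1/\sqrt k$ for $2\le n\le k+1$, and $x_n=v_n$ for $n>k+1$, with
$$x_1\Big(z_1+k^{-1/2}\sum_{n=2}^{k+1}z_n\Big)=\frac{v_1}{2\sqrt\omega}-\sum_{n\ge2}z_nv_n.$$
The bracket is at least $\sqrt{k/(\omega d)}$. Hence $Y$ is invertible, $\|H^{-1}\|\le Cd/k$, and the first term of (5) is at most $Cd/k$.

Next we bound the slacks. The function $g'$ vanishes on the rays through $o_ne_n$. On each coordinate plane it is Lipschitz on bounded sets, uniformly in $d$. So rows $2,\dots,k+1$ each contribute at most $C/\sqrt k$, and later rows contribute zero. Since $w_1=2\sqrt\omega\,u$, Hoeffding's inequality gives
$$g'(w_1)\le C\big(1+\max_i(u\cdot\bar s^{[i]})^2\big)\le C\log N$$
with probability at least $1-1/N$.

Finally, $Y^Te_1=2\sqrt\omega\,z$ gives $z^TH^{-1}z=1/(4\omega)$. Also $\operatorname{tr}(DH)\le\operatorname{tr}D+C$ and $\operatorname{tr}D\ge d/\omega$. Thus $J\le-c\beta$ for large $d$. Altogether,
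$$L(W)-L_0\le C\big(d/k+\sqrt k+\log N\big)-c\beta\le C\big(d^{1/3}+\log N\big)-c\beta.$$
This is negative once $\beta$ exceeds a large constant multiple of $\beta_*$, and then no optimum is modular. ∎
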